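# Additive Cost Bounds for Untrusting Peers with Changing Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic object model of Awerbuch, Patt-Shamir, Peleg and Tuttle, $n$ asynchronous players, any number of them dishonest, look for good objects among at most $m$ objects that come and go. Their algorithm exceeds the cost of any probe sequence that uses $S$ objects by $O(S(m+n\log n))$ in expectation. We reduce the excess to $O((Sm+n)\log m\log(mn))$, so that $n$ is added to $S$ instead of multiplied by it. Our algorithm is within a factor $O(\log^2 n)$ of the best worst-case guarantee for all $S$, $m$ and $n$, but uses exponential local computation. If at most one good object is present at a time, and $\tau$ appear in all, an efficient algorithm has excess $O(\tau m+n\log n)$. Both results assume that the billboard records the order of its entries and that the adversary cannot see future coin flips.

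## 1 Introduction

A marketplace usually outlives its offers. A buyer who has found a reliable supplier must search again when that supplier closes, but the people writing the reviews are mostly the same as before. One would like to pay for sorting out the reviewers once, and afterwards pay only for the search.

Awerbuch, Patt-Shamir, Peleg and Tuttle [4] gave a model in which to ask this question. Players probe objects, pay for the bad ones, and report the outcomes on a billboard. Some players lie, and objects arrive and depart. The main theorem of [4] concerns an algorithm, DynAlg, that mixes random objects with random advice. For every probe sequence $\sigma^*$ using $S$ distinct objects, the honest players' expected cost is at most

$$cost(\sigma^*)+S(2-\beta)(m+n\ln n), \tag{1}$$

where $\beta$ is a lower bound on the fraction of good objects.

The lower bound in [4] accounts for the term $Sm$, but not for $Sn\ln n$. A term of order $Sn$ is really incurred by DynAlg. Suppose that $S$ pairs of objects appear in turn, each with one good member, and that $n$ honest players take one step per pair. Every probe fails with probability at least $1/4$, for a total of at least $Sn/4$.

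**Contributions.** We show that the product $Sn$ can be avoided. We assume an ordered billboard, and an adaptive adversary that does not see future coins. Section 2 compares these assumptions with those of [4].

- In Section 3.1 we give an algorithm with excess cost $O((Sm+n)\log m\log(mn))$. Its excess is also never more than a constant times the excess in (1). As in (1), the schedule and the honest set are arbitrary, $cost(\sigma^*)$ has coefficient 1, and the length of the execution does not appear. For constant $m$ and $S=n$, the bound falls from $O(n^2\log n)$ to $O(n\log n)$. The algorithm uses exponential local computation.
- In Section 3.2 we prove a lower bound of $(Sm+n)/8$. This determines the optimal worst-case excess to within $O(\log^2 n)$.
- In Section 4 we assume that at most one good object is present at a time. We obtain excess $O(\tau m+n\log n)$, where $\tau$ is the total number of good objects, with polynomially many arithmetic operations per billboard entry.

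**Related work.** We know of no earlier improvement of (1) for asynchronous players and changing objects. The follow-up paper [5] treats synchronous search in a fixed set of objects. Awerbuch and Kleinberg [3] let costs vary, and compete with the best fixed object. Closest in spirit is the work of Awerbuch and Hayes [2], who obtain nearly optimal dynamic regret for a bounded number of options. In their model every player acts in every round. In ours, the honest players active at different times may form disjoint sets, so a player cannot rely on advisers that it has tested itself.

Christiano [8] allows arbitrary schedules. He proves regret $O(\sqrt{t(n+\log M)})$ after $t$ steps against $M$ experts, assuming that a player sees the losses of all the experts. In [7] he obtains regret $O(n^{1/3}t^{2/3})$ for accepting or rejecting proposed interactions. Both bounds grow with $t$. The Influence Limiter [12] and DSybil [13] limit the harm that false raters can do to a user who relies on its own feedback.

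Several of our tools are borrowed. Our committees run weighted majority [11] over specialists [9], with one specialist per set of players as suggested in [8]. The prior on scripts follows work on tracking experts [10], and their payoffs are importance weighted as in [1]. Section 4 uses the log-determinant potential of [6, 7]. The main new ingredient is a market in which each hypothesis about the objects keeps its own blacklist, so that a liar can hurt a correct hypothesis only once.

## 2 Model

There are $n\ge2$ players, of which an unknown set $H$ is *honest*. Each object is *good* or *bad*, and is present during one interval of steps. At every step between 1 and $m$ objects are present, where $m\ge 2$, and at least a fraction $\beta\ge0$ of them are good. The players know $n$ and $m$. We order objects by arrival, breaking ties by name. The *rank* of a present object is its position among the present objects, oldest first.

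In a step, arrivals and departures are announced, and then one player probes a present object and reports its value. Dishonest players may post anything under their own names, or nothing. An *operating environment* consists of the set $H$, a finite player schedule, the objects with their values and intervals, and an adversary controlling the dishonest players.

The *cost* of a probe sequence is the number of bad probes by honest players. A comparison sequence $\sigma^*$ names a present object for each honest step, and $switches(\sigma^*)$ is the number of distinct objects in it.

We depart from [4] in two respects.

1. The billboard is an append-only log of all announcements and reports, so their order is visible. In [4] it is a table of write-once entries.
2. The adversary knows the environment and the whole past, including past coins, but not coins that are yet to be flipped. The definition in [4] also gives it future coins, although the proof of (1) treats the coins of each probe as independent of the past. We claim no upper bound against that stronger adversary.

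We use the following consequence of linearity of expectation several times.

**Fact 2.1** *Suppose that steps are selected on the basis of the environment and the past. Suppose that each selected step earns a nonnegative reward with conditional expectation at least $q>0$, and that the total reward never exceeds $N$. Then the expected number of selected steps is at most $N/q$.*

## 3 The dynamic object model

### 3.1 Algorithm

The algorithm has two parts. A market of *scripts*, which forecast the values of objects, nominates an object and supplies a distribution for exploring. A vote of *committees*, which guess the honest set, decides whether to accept the nomination or to explore. The state of both parts is a function of the billboard, so every player can compute it.

A player *holds* an object if it has reported the object good and the object is still present. Player $j$ *catches* player $j'$ when $j$ reports bad an object that $j'$ holds. An object is *credible* for $j$ if it is held by a player that $j$ has not caught. Honest players never catch one another.

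Set

$$T=17n^2,\qquad L=\ln(mT),\qquad \Lambda=\min\{m,L\},\qquad \kappa=\lceil\log_2 m\rceil,$$

and for $0\le k\le\kappa$ set

$$R_k=2^k,\qquad \eta_k=\min\{1/2,\ \Lambda R_k/m\}.$$

Certain steps, specified below, are called *ticks*. There will be at most $T$ of them.

**Scripts.** A *script of order $k$* is a list of $T$ instructions. Each instruction is either "keep" or a tuple $(d,z_1,\dots,z_{R_k})\in\{1,\dots,m\}^{R_k+1}$. A script starts with no forecasts, and executes its $\ell$th instruction at the end of the $\ell$th tick. "Keep" does nothing. A tuple discards the old forecasts and makes one for each present object of rank at most $d$. The object is called good if its rank is among the $z$'s, and bad otherwise.

The *domain* of a script is the set of present objects for which it has a forecast. It is always a prefix of the present objects in rank order.

Let $\pi_k$ be the distribution on scripts of order $k$ in which each instruction is, independently, "keep" with probability $1-1/T$ and a uniform tuple otherwise. Since $(1-1/T)^T\ge1/4$, a script $\theta$ with at most $S$ tuples satisfies

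$$\pi_k(\theta)\ \ge\ \tfrac14\,(Tm^{R_k+1})^{-S}. \tag{2}$$

A script $\theta$ of order $k$ has a *wealth* $W(\theta)$, initially $\pi_k(\theta)/(\kappa+1)$, and a *blacklist*, initially empty. Write $R_\theta=R_k$ and $\eta_\theta=\eta_k$.

At a step of player $j$, the *stake* $s(\theta)$ is $0$ if $\theta$ has blacklisted $j$, and $\eta_\theta W(\theta)$ otherwise. Let $\Sigma$ be the total stake. It is positive, since scripts that never forecast will never blacklist anyone. For a present object $i$, let $a_i$ and $b_i$ be the total stakes of the scripts calling $i$ good and bad, respectively. Define

$$M_i=a_i+b_i+\frac{\Sigma}{T},\qquad p_i=\frac1{M_i}\sum_{\theta\text{ calls }i\text{ good}}\frac{s(\theta)}{R_\theta}.$$

The *favorite* is the oldest present object with $a_i>b_i$, if there is one.

To *settle* a report by $j$ on $i$, we update the scripts that have a forecast for $i$ and have not blacklisted $j$, as follows.

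- A script that disagrees with the report blacklists $j$, and its wealth is multiplied by $1-\eta_\theta$.
- If the report is "bad" and $a_i>b_i$, the wealth of each agreeing script is multiplied by $1+\eta_\theta$.
- If the report is "good" and $a_i\le b_i$, the wealth of each agreeing script is multiplied by $1+\eta_\theta/(2R_\theta p_i)$.

**Committees.** A *committee* is a pair $(C,\gamma)$, where $C$ is a set of players and $\gamma$ is a script of order 0. Its *weight* is initially $2^{-n}\pi_0(\gamma)$. It votes at a step of $j$ if $j\in C$ and $\gamma$ calls some present object good. It votes *yes* if the favorite exists and is held by a member of $C$ that $j$ has not caught, and *no* otherwise. Let $V_{\rm yes}$ and $V_{\rm no}$ be the total weights of the two sides.

> **Algorithm MarketAlg.** Player $j$ applies the first case that fits.
>
> 1. *Holding.* If $j$ holds an object, probe it.
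> 2. *Blind.* If no object is credible for $j$, probe a uniformly random present object.
> 3. *Retired.* If $j$ has already taken $16n$ lottery steps, probe the oldest credible object.
> 4. *Routine.* If $V_{\rm yes}>V_{\rm no}$, probe the favorite. If the report is "bad," set the weights of the yes voters to 0 and double those of the no voters.
> 5. *Lottery.* Probe an object chosen by one of the following draws, each used with probability $1/4$.
>    - (a) Take a uniformly random present object.
>    - (b) Pick a uniformly random player. If it holds an object and $j$ has not caught it, take that object. Otherwise take the oldest credible object.
>    - (c) Take the favorite, or the oldest present object if there is no favorite.
>    - (d) Take each $i$ with probability $p_i/\Lambda$, giving any remaining probability to the oldest present object.
>
>    Settle the report. Multiply the weights of the yes voters by $3/2$ and those of the no voters by $1/2$.

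The ticks are the lottery steps and the routine steps with a "bad" report.

The same updates apply at steps of dishonest players, since the billboard determines which case fits. A step is disregarded if its report is missing, is malformed, or names an object that the case does not permit. Reports at holding steps are disregarded too. Thus a player holds at most one object at a time.

**Theorem 3.1** *In the model of Section 2, fix an operating environment and a comparison sequence $\sigma^*$, and let $S=switches(\sigma^*)$. The expected cost of MarketAlg exceeds $cost(\sigma^*)$ by at most the smallest of*

- *(i)* $O\big((Sm+n)\log m\,\log(mn)\big)$,
- *(ii)* $(1-\beta)Sm+17n^2$,
- *(iii)* $O\big(S(m+n\log n)\big)$.

Bound (i) is the main result. Bound (ii) comes from the retirement rule, and (iii) adapts the argument of [4]. We begin by checking that the algorithm is well defined and creates little wealth.

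**Lemma 3.2** *The following hold in every execution.*

1. *Each player reports a credible object bad at most $n-1$ times, and there are at most $T$ ticks.*
2. *At every step, $\sum_i p_i\le\Lambda$.*
3. *The total weight is always at most 1, and the total wealth is always at most $e$.*

**Proof:** (1) Each such report catches a new player. At a routine step some committee votes yes, so the favorite is credible. Hence each player causes at most $16n+(n-1)$ ticks.

(2) Each $p_i$ is at most 1, so the sum is at most $m$. Now name the present objects by their ranks $1,\dots,m'$. Let $c_d$ be the total stake of the scripts whose domain has size $d$, and put $M_{m'+1}=\Sigma/T$. Domains are prefixes, so $M_d-M_{d+1}=c_d\ge 0$. A script $\theta$ with a domain of size $d$ calls at most $R_\theta$ objects good, and each of them has $M_i\ge M_d$. Therefore

$$\sum_i p_i\le\sum_{d=1}^{m'}\frac{c_d}{M_d}\le\sum_{d=1}^{m'}\ln\frac{M_d}{M_{d+1}}\le\ln(T+1)\le L.$$

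(3) A tick changes the total weight by $V_{\rm no}-V_{\rm yes}<0$ in case 4, and by $(V_{\rm yes}-V_{\rm no})/2\le0$ in case 5.

Settling a "bad" report removes wealth $a_i$, and adds $b_i$ only if $b_i<a_i$. Settling a "good" report removes $b_i$. It adds wealth only if $0<a_i\le b_i$, and then the amount added is

$$\sum_{\theta\text{ calls }i\text{ good}}\frac{s(\theta)}{2R_\theta p_i}=\frac{M_i}2\le b_i+\frac{\Sigma}{2T}.$$

As $\Sigma$ is at most the total wealth, each of the at most $T$ ticks multiplies the total by at most $1+1/T$. ∎

We may assume that there is an honest step, so $S\ge1$. Call a step *covered* if some good object used by $\sigma^*$ is present at it. At every uncovered honest step, $\sigma^*$ pays 1.

Divide the covered steps into *phases* as follows. At the first covered step not yet assigned, choose a present good object of $\sigma^*$ as the *anchor*. The phase lasts as long as the anchor is present. No object is an anchor twice, so there are at most $S$ phases. The phases do not depend on the coins.

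Among the covered steps of honest players, let

- $F$ be the number of routine steps that probe a bad object,
- $Y$ be the number of lottery steps, and
- $Y_0$ be the number of lottery steps at which there is no favorite, or no honest player holds it.

The next three lemmas bound the excess cost by $F+Y$, then $F+Y$ by $Y_0$, and finally $Y_0$ itself.

**Lemma 3.3** *The expected cost exceeds $cost(\sigma^*)$ by at most*

$$(1-\beta)Sm+\min\{17n^2,\ \mathbf E[F+Y]+n\}.$$

**Proof:** We count honest steps only. Let $B$ be the number of bad probes at covered blind steps, $G$ the number of bad probes at retired steps, and $U$ the number of good probes at uncovered steps. Write $Y=Y^++Y^-$ according to whether the probe is good or bad. The excess is at most

$$B+F+Y^-+G-U. \tag{3}$$

A blind step in a phase probes the anchor with probability at least $1/m$. Once an honest player holds the anchor, no honest player takes another blind step in that phase. By Fact 2.1, a phase has at most $m$ honest blind steps in expectation. Each fails with conditional probability at most $1-\beta$, so $\mathbf E[B]\le(1-\beta)Sm$.

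Lemma 3.2(1) gives $F+G\le n^2$, and the retirement rule gives $Y\le16n^2$. This proves the first bound.

For the second, call an honest player *unlucky* if it takes $16n$ lottery steps and uses draw (b) in fewer than $2n$ of them. Its successive choices among the four draws are independent and uniform. By the Chernoff bound, it is unlucky with probability at most $e^{-n/2}\le1/n$.

Draw (b) always takes a credible object, so it fails at most $n-1$ times per player. A player that retires and is not unlucky has therefore made more than $n$ good probes at lottery steps, each counted in $Y^+$ or $U$. Every player contributes less than $n$ to $G$. Hence

$$G\le Y^++U+n\cdot(\text{number of unlucky players}).$$

The last term has expectation at most $n$. Substituting in (3) completes the proof. ∎

**Lemma 3.4** *In every execution, $F+Y\le3Y_0+4n+6SL$.*

**Proof:** Let $\gamma$ be the script of order 0 that executes $(d,d)$ at the first tick of each phase, where $d$ is the current rank of the anchor, and otherwise executes "keep." The committee $(H,\gamma)$ votes exactly at the honest steps that lie in a phase after its first tick. It votes yes exactly when an honest player holds the favorite.

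Set aside the first ticks of phases, of which there are at most $S$. At each remaining step counted in $F$, the favorite is bad, so the committee votes no and its weight doubles. At each remaining step counted in $Y_0$, its weight halves. At the other remaining steps counted in $Y$, its weight is multiplied by $3/2$. No other step changes it.

The final weight is at most 1. By (2), the initial weight is at least $2^{-n-2}(Tm^2)^{-S}$. Thus

$$(F+Y-Y_0-S)\ln\tfrac32-Y_0\ln2\ \le\ (n+2)\ln2+2SL.$$

Dividing by $\ln\frac32>0.4$ gives $F+Y\le3Y_0+2(n+2)+S+5SL$, which implies the lemma. ∎

**Lemma 3.5** $\mathbf E[Y_0]\le(\kappa+1)(245\,SmL+32\,n\Lambda)$.

**Proof:** For a step $t$ in a phase, let $D_t$ consist of the anchor and all older present objects. Let $r_t\ge1$ be the number of good objects in $D_t$. Within a phase, $D_t$ only shrinks. So the steps of the phase with $\lceil\log_2r_t\rceil=k$ form an interval, which we call a *stretch of order $k$*. In such a stretch, $R_k/2<r_t\le R_k$.

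Set aside the first tick of each stretch. These account for at most $S(\kappa+1)$ steps.

Next consider the steps counted in $Y_0$ whose favorite is a good object of $D_t$. With probability at least $1/4$ the player probes the favorite and becomes its first honest holder. This can happen at most $m$ times per phase, since $D_t$ only shrinks. By Fact 2.1, there are at most $4Sm$ such steps in expectation.

Call the remaining steps counted in $Y_0$ *informative*. At an informative step, either the favorite is a bad object of $D_t$, or $D_t$ contains no favorite. Fix $k$, and write $R=R_k$ and $\eta=\eta_k$. We bound the number $N_k$ of informative steps in stretches of order $k$.

*A correct script.* Let $\theta$ be the script of order $k$ that, at the first tick $t$ of each stretch of order $k$, forecasts the true values of all objects in $D_t$. This is possible because $1\le r_t\le R$. All its other instructions are "keep," so it has at most $S$ tuples.

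The identity of $\theta$ depends on the execution. However, its forecasts and blacklist at any step are determined by the environment and the past. At every informative step $t$ of order $k$, its domain is $D_t$.

The forecasts of $\theta$ are always correct, even outside these stretches. So it never blacklists an honest player, and it loses wealth at most once per dishonest player. Each loss is a factor $1-\eta\ge e^{-2\eta}$.

When the wealth of $\theta$ increases, call the logarithm of the factor its *gain*. Its final wealth is at most $e$. By (2), the total gain in every execution is at most

$$\ln\big(4e(\kappa+1)\big)+S\ln(Tm^{R+1})+2\eta n\ \le\ S(2L+R\ln m)+2\eta n. \tag{4}$$

Here we used $\kappa+1\le m$ and $4e\le T$.

*The gain at an informative step.* Suppose that the favorite is a bad object of $D_t$. Draw (c) probes it, and $\theta$ then gains $\ln(1+\eta)\ge\eta/2$. The expected gain is at least $\eta/8$.

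Suppose instead that $D_t$ contains no favorite. Since $D_t$ is a prefix, every $i\in D_t$ has $a_i\le b_i$. Put $x=\eta/(2R)$, and note that $x\le\Lambda/m$. By draws (a) and (d), a good object $i\in D_t$ is probed with probability at least

$$\frac14\Big(\frac1m+\frac{p_i}\Lambda\Big)\ \ge\ \frac{x+p_i}{4\Lambda}.$$

In that event $\theta$ gains $\ln(1+x/p_i)\ge x/(x+p_i)$. So each of the more than $R/2$ good objects of $D_t$ contributes at least $x/(4\Lambda)$ to the expected gain.

In both cases the conditional expected gain is at least $\eta/(16\Lambda)$. By Fact 2.1 and (4),

$$\mathbf E[N_k]\le16S\,\frac\Lambda\eta\,(2L+R\ln m)+32n\Lambda.$$

*Summing over the orders.* We have $\Lambda/\eta\le2\Lambda+m/R$. Using $\Lambda\le m$, $\Lambda\le L$ and $\ln m\le L$, we get

$$\frac\Lambda\eta(2L+R\ln m)\le7mL+2LR\ln m.$$

Since $\sum_kR_k<4m$ and $\ln m\le\kappa+1$, the right side sums over $k$ to at most $15mL(\kappa+1)$. Therefore

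$$\sum_k\mathbf E[N_k]\le(\kappa+1)(240\,SmL+32\,n\Lambda).$$

Adding $S(\kappa+1)+4Sm$ gives the lemma. ∎

**Proof of Theorem 3.1:** Bound (i) follows from Lemmas 3.3, 3.4 and 3.5, because $\kappa+1=O(\log m)$ and $\Lambda\le L=O(\log(mn))$. Bound (ii) is contained in Lemma 3.3.

For (iii) we follow [4]. Fix a phase, and let $h$ be the current number of honest players holding an object that stays until the phase ends. This number never decreases during the phase. An honest lottery step increases it with probability at least $1/(4m)$ by draw (a), and with probability at least $h/(4n)$ by draw (b). Applying Fact 2.1 to each value of $h$ gives

$$\mathbf E[Y]\le S\Big(4m+\sum_{h=1}^{n-1}\frac{4n}h\Big).$$

Now apply Lemmas 3.3 and 3.4, with $Y_0\le Y$ and $L=O(m+\log n)$. ∎

### 3.2 Lower Bound

Both terms of $Sm+n$ are needed. The term $Sm$ is essentially the lower bound of [4], and we include a short argument for completeness.

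**Theorem 3.6** *For every randomized algorithm and all $n,m\ge2$ and $S\ge1$, there are an operating environment and a sequence $\sigma^*$, with $cost(\sigma^*)=0$ and $switches(\sigma^*)\le S$, on which the algorithm has expected cost at least $(Sm+n)/8$. Exactly one good object is present at each step, and at most $S$ appear in all.*

**Proof:** We give two distributions on environments. In both, $\sigma^*$ always probes the good object.

In the first, one honest player takes all the steps. There are $S$ periods of $m$ steps. Each period has $m$ new objects, of which a uniformly random one is good. The first $t$ probes of a period are all bad with probability at least $1-t/m$. So the expected cost is at least $S(m-1)/2\ge Sm/4$.

In the second, there are two objects, and a uniformly random one, $g$, is good. Each player is independently assigned a uniformly random object as its hidden *type*, and is honest exactly when its type is $g$. Each player takes one step. A dishonest player chooses its probe by running the algorithm, and reports "good" exactly when it probes its own type.

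Honest reports obey the same rule. So the probe of player $j$ is independent of the pair consisting of $g$ and $j$'s type. With probability $1/4$, player $j$ is honest and probes the bad object. The expected cost is $n/4$.

One of the two expectations is at least $(Sm+n)/8$. By averaging we can fix the environment, including the coins of the dishonest players. ∎

**Corollary 3.7** *In the model of Section 2 with $\beta=0$, for all $n,m\ge2$ and $S\ge1$, the worst-case expected excess of MarketAlg over sequences with at most $S$ switches is within a factor $O(\log^2n)$ of the best possible.*

**Proof:** Compare Theorem 3.6 with bound (i) when $m\le n$, and with bound (iii) when $m>n$. ∎

## 4 One good object at a time

We now assume that at most one good object is present at any step. Let $\tau\ge1$ be the total number of good objects. This covers the repeated game of [4, Section 6], where the bound is $O(\tau m+K\log n)$ for $K$ false recommendations. That result uses synchronous rounds, long epochs and knowledge of the honest fraction. We need none of these, and we obtain the same form with $n$ in place of $K$.

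We replace the scripts and committees by a positive definite matrix $X$, indexed by the players and the present objects. Write $A=X^{-1}$.

Initially $X$ is the identity matrix on the players. An arriving object gets a new row and column, with $1/m$ on the diagonal and zeros elsewhere. A departing object's row and column are deleted from $X$.

Before each probe we *normalize*: while $\sum_iX_{ii}>7$, we add 1 to every $A_{ii}$. Here and below, $i$ ranges over the present objects. Each round adds the identity to the inverse of the object block of $X$, so at most $m$ rounds are needed. For a step of player $j$, put

$$y_i=X_{ii}+1/m,\qquad \mu_i=X_{ij}/X_{jj},\qquad \varepsilon=1/(mn^2).$$

After normalization, $\sum_iy_i\le8$.

> **Algorithm MatrixAlg.** Cases 1 and 2 are those of MarketAlg. If neither fits, player $j$ applies the first of the following that does.
>
> 3. If $X_{jj}<\varepsilon$, probe the oldest credible object.
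> 4. If some $\mu_i\ge1/2$, probe the oldest such $i$. If the report is "bad," update with $\delta=1/(4y_i)$.
> 5. Probe $i$ with probability proportional to $y_i$. If the report is "good," update with $\delta=-1/(4y_i)$.
>
> An update adds $\delta$ to $A_{ij}$ and $A_{ji}$, and adds $c=|\delta|/2-2\delta\mu_i$ to $A_{jj}$.

Steps are disregarded under the same rules as before. Each billboard entry requires a number of arithmetic operations polynomial in $n+m$.

**Theorem 4.1** *In the model of Section 2, suppose that at most one good object is present at each step, and that there are $\tau\ge1$ good objects in all. For every $\sigma^*$, the expected cost of MatrixAlg is at most $cost(\sigma^*)+O(\tau m+n\log n)$.*

**Proof:** It suffices to count the bad probes made while a good object is present, since $\sigma^*$ pays at all other honest steps.

Let $z$ be the indicator vector of the honest players and the present good object, if any. Let $\Gamma$ be the diagonal matrix with entry $\lambda=\varepsilon/12$ for each player and $1/m$ for each object. With $N$ denoting the current dimension, define

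$$\Phi=z^{\mathsf T}Az+\operatorname{tr}(\Gamma A)-\ln\det(\Gamma A)-N.$$

This is twice the relative entropy of the Gaussian $\mathcal N(z,\Gamma)$ with respect to $\mathcal N(0,X)$. The last three terms are the same quantity for $z=0$, so $\Phi\ge z^{\mathsf T}Az\ge0$. Initially $\Phi\le n+n\ln(1/\lambda)$. We examine each operation in turn.

*Arrivals and departures.* An arrival adds $m$ to $\Phi$ if the object is good, and 0 otherwise. A departure replaces both Gaussians by marginals, which cannot increase relative entropy.

*Normalization.* One round adds at most 1 to each of the first two terms of $\Phi$. Let $X_O$ be the object block of $X$. The round multiplies $\det A$ by

$$\det(I+X_O)\ge1+\operatorname{tr}X_O>8>e^2.$$

So $\Phi$ does not increase.

*Updates.* By the matrix determinant lemma, an update multiplies $\det A$ by

$$1+2\delta X_{ij}+cX_{jj}-\delta^2(X_{ii}X_{jj}-X_{ij}^2).$$

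We have $2\delta X_{ij}+cX_{jj}=|\delta|X_{jj}/2$ and $\delta^2X_{ii}\le|\delta|/4$. Since $X_{jj}\ge\varepsilon$, the factor is at least $1+\varepsilon|\delta|/4$. Only row and column $j$ of $A$ change, so $A$ stays positive definite by Sylvester's criterion.

As $|\delta|\le m/4$, the value of $\ln\det A$ grows by at least $\varepsilon|\delta|/8$. In both cases 4 and 5 we have $c\le3|\delta|/2$. So $\operatorname{tr}(\Gamma A)$ changes by $\lambda c\le\varepsilon|\delta|/8$. The change in $\Phi$ is therefore at most the change in $z^{\mathsf T}Az$, which is

$$z_j\big(2\delta(z_i-\mu_i)+|\delta|/2\big).$$

This is zero if $j$ is dishonest. If $j$ is honest, then $|z_i-\mu_i|\ge1/2$ and $z_i-\mu_i$ has the sign opposite to $\delta$. Hence $\Phi$ drops by at least $|\delta|/2=1/(8y_i)$.

*Counting bad probes.* We have shown that $\Phi$ at all times, and also the sum of all its drops, is at most

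$$\Psi=\tau m+n+n\ln(12mn^2).$$

Consider the honest steps at which a good object $g$ is present.

- Case 2 occurs at most $\tau m$ times in expectation, as in Lemma 3.3.
- Case 3 costs at most $n^2$ in total, since each bad probe catches a new player. If an honest $j$ ever uses it, then Cauchy–Schwarz gives $\Psi\ge z^{\mathsf T}Az\ge1/X_{jj}>n^2$. So this case costs at most $\Psi$.
- A bad probe in case 4 lowers $\Phi$ by at least $1/64$. There are at most $64\Psi$ of these.
- A step in case 5 probes $g$ with probability at least $y_g/8$, so its expected drop is at least $1/64$. By Fact 2.1, there are at most $64\Psi$ such steps in expectation.

The total is at most $130\Psi$. Finally, $n\ln m\le n\ln n+m$, so $\Psi=O(\tau m+n\log n)$. ∎

By Theorem 3.6, this bound is optimal up to a constant factor whenever $\tau m\ge n\log n$.

## 5 Conclusions

With an ordered billboard and coins that cannot be foreseen, the worst-case excess cost in the dynamic object model is $Sm+n$ up to a factor $O(\log^2 n)$. Up to that factor, the honest players pay for exploration at every switch, but for the presence of strangers only once.

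Three questions remain open. Is $O(Sm+n)$ achievable without logarithmic factors? Can an efficient algorithm attain Theorem 3.1(i) when many good objects coexist? And is a similar bound possible against an adversary that knows future coins?
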